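\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sset}{\mathbb{S}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\Fcv}{\mathcal{F}_{\mathrm{cv}}}
\newcommand{\Fscv}{\mathcal{F}_{\mathrm{scv}}}
\newcommand{\Fstr}{\mathcal{F}_{\mathrm{str}}}

\begin{document}

\begin{center}
{\bf\LARGE The oracle complexity of stochastic convex\\[4pt] optimization over arbitrary convex sets}

\vspace*{.2in}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Sharp oracle complexity bounds for stochastic convex optimization are known for special constraint sets, on which mirror descent matches a statistical lower bound. We determine the complexity for every convex set and every gradient norm, up to universal constants, provided that the sampled losses are convex, their gradients have more than two moments, and the number $T$ of queries exceeds a polynomial in the dimension. The minimax error is a Gaussian width divided by $\sqrt T$, and a localized width gives the answer for strongly convex objectives. The optimal method can improve on the best mirror descent guarantee by a power of the dimension. The moment condition is sharp: with exactly two moments, the problem can be polynomially harder for all large $T$.
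\end{abstract}

\section{Introduction}

A stochastic gradient method sees very little of its data. It draws a loss function, evaluates one subgradient, and discards the function. The oracle model of Nemirovski and Yudin~\cite{NY} asks how accurately the expected loss can be minimized from $T$ such observations. For Lipschitz losses the error decays as $1/\sqrt T$. The substance of the question lies in the coefficient, which depends on the constraint set and on the norm in which gradients are measured.

Agarwal, Bartlett, Ravikumar and Wainwright~\cite{ABRW}, hereafter ABRW, bounded this coefficient from below for $\ell_p$ norms, in terms of the largest cube inside the constraint set. They treated strongly convex objectives on the cube itself, and left general convex sets as an open question. Levy and Duchi~\cite{LD} later obtained sharp rates for orthosymmetric, quadratically convex sets and a large family of norms. In these works the lower bound is statistical, and the upper bound comes from mirror descent.

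For a general set, these two techniques lead to different quantities. The best mirror descent guarantee is governed by a martingale type constant, which also measures the difficulty of adversarial online learning~\cite{SST,GSJ}. Statistical bounds involve sums of independent vectors, and hence the smaller Rademacher type constant~\cite{Sri,Pisier}. Carmon, Livni and Yehudayoff~\cite{CLY} showed that, on the unit ball of any norm, empirical risk minimization attains the statistical rate up to a lower order term. That procedure, however, has unlimited access to each loss. Cutting plane methods with averaged gradients stay within the oracle model, but for general noise their known bounds lose a factor of the dimension in the number of queries~\cite{FGV,MOSZ}. For exact oracles, mirror descent rates were recently improved in some geometries~\cite{BGMM}. To our knowledge, the stochastic oracle complexity of a general convex set has not been identified.

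In this paper, we identify it for oracles that sample convex losses with more than two moments, once $T$ exceeds a polynomial in the dimension. First, we show that for every set and every norm the minimax error is a Gaussian width divided by $\sqrt T$, up to universal constants. Thus one subgradient of each loss is as useful as the entire loss. Second, we give the corresponding characterization for strongly convex objectives, which answers the question of ABRW for these oracles, and for objectives whose minimizers have any prescribed structure. Third, we show that if only two moments are bounded, then the complexity can be larger by a power of the dimension, even for $\ell_p$ norms. In particular, our upper bounds cannot be obtained from the usual analysis of mirror descent with any prox-function.

The difficulty in the upper bound is that the noise depends on the query, and the query depends on earlier noise. We remove this feedback using convexity: where an average of convex losses is nearly flat, the individual losses must be nearly affine, so that their gradients hardly depend on the query. Our method uses cutting planes to reach such a region, measures the noise there, and then runs a perturbed leader algorithm tuned to the measured covariance.

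Section~\ref{sec:background} formulates the problem, and Section~\ref{sec:results} states the results and some of their consequences. Section~\ref{sec:proofs} contains the proofs, with two technical lemmas deferred to the appendices.

\paragraph{Notation:}
We measure gradients in an arbitrary norm $\|\cdot\|$ on $\R^d$, whose dual is $\|\cdot\|_*$. The $\ell_p$ ball with center $x$ and radius $r$ is $\Ball_p(x,r)$. For a compact set $K$, we write $h_K(z)=\max_{x\in K}\ip zx$ and $|z|_K=\max_{x,y\in K}\ip z{x-y}$. The vector $G$ is standard Gaussian, and $\preceq$ is the positive semidefinite order. The letters $c,C$ denote positive universal constants whose values may change, and $\asymp$ denotes equality up to such constants.

\section{Background and problem formulation}
\label{sec:background}

We first specify the oracles and function classes, and then the geometric quantity that appears in our results. Throughout, $\Sset\subset\R^d$ is a compact convex set with more than one point.

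\subsection{Stochastic first-order oracles}

\begin{definition}
\label{def:oracle}
Let $b\in[2,\infty]$ and $L>0$. An oracle in the class $\mathbb O_b(L)$ is given by a random element $\xi$ and measurable maps $F(x,\xi)\in\R$ and $z(x,\xi)\in\R^d$ such that, for all $x,y\in\Sset$,
\begin{equation}
\label{eq:oracle}
F(y,\xi)\ge F(x,\xi)+\ip{z(x,\xi)}{y-x}
\qquad\text{and}\qquad
\big(\E\|z(x,\xi)\|^b\big)^{1/b}\le L .
\end{equation}
For $b=\infty$, the second condition is an almost sure bound. The objective is $f(x)=\E F(x,\xi)$, assumed finite. The oracle answers a query $x_t$ with $(F(x_t,\xi_t),z(x_t,\xi_t))$, where $\xi_t$ is a fresh copy of $\xi$.
\end{definition}

We write $f'(x)=\E z(x,\xi)$. This is a subgradient of $f$ on $\Sset$, so $f$ is convex and $L$-Lipschitz with respect to $\|\cdot\|_*$. We denote a minimizer by $x^*$.

The first condition in~\eqref{eq:oracle} says that each sampled loss is convex. It holds for the usual statistical losses, for finite sums of convex functions, and for gradients observed with additive noise. It also holds for the oracles in the lower bounds of ABRW, although their general definition asks only for unbiasedness and two moments.

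\subsection{Function classes of interest}

A method makes $T$ adaptive, possibly randomized queries in $\Sset$ and returns a point $\widehat x\in\Sset$. For a class $\mathcal F$ of objectives, the minimax error is
\[
\epsilon_T^*(\mathcal F,\Sset;b):=\inf_{\text{methods}}\ \sup\ \E\big[f(\widehat x)-f(x^*)\big],
\]
where the supremum is over oracles in $\mathbb O_b(L)$ whose objective lies in $\mathcal F$. We consider three classes. The class $\Fcv$ contains all convex objectives. The class $\Fscv(\gamma)$ contains those for which $f-\frac{\gamma^2}{2}\|\cdot\|_2^2$ is convex. Finally, for a compact and possibly nonconvex set $\mathbb K\subseteq\Sset$, the class $\Fstr(\mathbb K)$ contains the convex objectives that have a minimizer in $\mathbb K$.

\subsection{Gaussian widths}

\begin{definition}
For a compact set $K$ and a matrix $A\succeq0$, let $w_K(A):=\E\,h_K(A^{1/2}G)$. The width of $K$ relative to the gradient norm is
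\[
W(K):=\sup\big\{w_K(\E zz^\top)\ \big|\ z\text{ is a random vector with }\E\|z\|^2\le1\big\}.
\]
\end{definition}

For a symmetric body $K$, this is, up to constants, the type 2 constant of the identity map from $(\R^d,\|\cdot\|)$ to $(\R^d,h_K)$. Both $w_K$ and $W(K)$ are unchanged by translating $K$ or taking its convex hull, and both increase with $K$. Moreover, $w_K$ is increasing and subadditive in $A$. The definition and the identity $w_K(zz^\top)=|z|_K/\sqrt{2\pi}$ give
\begin{equation}
\label{eq:width}
w_K\Big(\sum_i z_iz_i^\top\Big)\le W(K)\Big(\sum_i\|z_i\|^2\Big)^{1/2}
\qquad\text{and}\qquad
|z|_K\le 3W(K)\|z\|.
\end{equation}
The matrices allowed in the supremum form the convex hull of $\{vv^\top:\|v\|\le1\}$. By Carath\'eodory's theorem, the supremum is therefore attained at a matrix
\begin{equation}
\label{eq:cara}
\sum_{j\le 2d^2}\mu_jv_jv_j^\top,\qquad \|v_j\|\le1,\quad \mu\text{ a probability vector.}
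\end{equation}

\section{Main results and their consequences}
\label{sec:results}

For $b>2$, we set
\[
\nu:=1-\frac2b\qquad\text{and}\qquad T_0:=(2d/\nu)^{C_0/\nu},
\]
where $C_0$ is a sufficiently large universal constant. For each $b$, this threshold is a polynomial in $d$, and it does not depend on the set or the norm. The constants in Theorems~\ref{thm:convex} through~\ref{thm:struct} are universal; in particular, they do not depend on $b$.

\subsection{Oracle complexity for convex Lipschitz functions}

\begin{theorem}
\label{thm:convex}
For every compact convex set $\Sset\subset\R^d$, every gradient norm, every $b\in(2,\infty]$ and every $T\ge T_0$,
\[
c\,\frac{L\,W(\Sset)}{\sqrt T}\ \le\ \epsilon_T^*(\Fcv,\Sset;b)\ \le\ C\,\frac{L\,W(\Sset)}{\sqrt T}.
\]
\end{theorem}

\paragraph{Remarks:}
The main content is the upper bound. The lower bound is a statistical argument of a familiar kind. It uses bounded linear losses, and holds even if every sampled loss is revealed in full. Hence, for $T\ge T_0$, convex losses are no harder than linear ones, and neither higher derivatives nor repeated access to a sample improves the rate. The optimal method ignores function values, and depends on the gradient norm only through the scalar $LW(\Sset)$. We give three illustrations.

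\begin{enumerate}
\item[(a)] For the $\ell_p$ norm, the cube $\Ball_\infty(0,r)$ has $W\asymp r\sqrt d$ when $p\le2$, and $W\asymp rd^{1-1/p}$ when $p\ge2$. Since $W$ increases with the set, we recover the lower bounds of ABRW for large $T$.

\item[(b)] For the $\ell_1$ norm, the inequality $zz^\top\preceq\|z\|_1\operatorname{diag}(|z|)$ shows that
\[
W(\Sset)=\max_\mu\ \E\max_{x\in\Sset}\sum_{i=1}^d\sqrt{\mu_i}\,G_ix_i,
\]
where $\mu$ ranges over probability vectors. Let $\Sset$ consist of the nondecreasing sequences in $[0,1]^d$, as in isotonic regression. Doob's maximal inequality gives $W(\Sset)\asymp1$, so the minimax error is of order $L/\sqrt T$. The largest inscribed cube has radius of order $1/d$, and gives a lower bound of only $L/\sqrt{dT}$.

\item[(c)] Suppose that a prox-function is $1$-strongly convex with respect to $\|\cdot\|_*$, and varies by at most $\Theta$ on $\Sset$. Mirror descent then guarantees error $CL\sqrt{\Theta/T}$, and this needs only two moments~\cite{NJLS}. Theorem~\ref{thm:two} below therefore provides sets on which Theorem~\ref{thm:convex} improves on every such guarantee by a power of $d$.
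\end{enumerate}

\subsection{Oracle complexity for strongly convex Lipschitz functions}

Under strong convexity, the relevant quantity is the local width
\[
\psi(r):=\sup_{x\in\Sset}W\big(\Sset\cap\Ball_2(x,r)\big).
\]
This function is positive and nondecreasing, and $\psi(r)/r$ is nonincreasing because $\Sset$ is convex. Hence $\psi$ is continuous, and there is a unique $r_T>0$ satisfying
\begin{equation}
\label{eq:critical}
\gamma^2r_T^2=\frac{L\,\psi(r_T)}{\sqrt T}.
\end{equation}
Critical radii of this kind are standard in upper bounds for empirical risk minimization~\cite{BBM}.

\begin{theorem}
\label{thm:strong}
Let $\gamma>0$ satisfy $\gamma^2\|x-y\|\le L/2$ for all $x,y\in\Sset$. Under the conditions of Theorem~\ref{thm:convex},
\[
c\,\gamma^2r_T^2\ \le\ \epsilon_T^*(\Fscv(\gamma),\Sset;b)\ \le\ C\,\gamma^2r_T^2 .
\]
\end{theorem}

The condition on $\gamma$ ensures that a quadratic meets the Lipschitz constraint, and is used only in the lower bound. On a cube it agrees, up to a constant, with the condition imposed by ABRW.

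For $\Sset=\Ball_\infty(0,r)$ and the $\ell_p$ norm, put $a=\max\{1,d^{1/2-1/p}\}$. Then $\psi(u)\asymp a\min\{u,r\sqrt d\}$, and the rate is $\min\{L^2a^2/(\gamma^2T),\,Lar\sqrt{d/T}\}$. These are the two regimes found by ABRW. Other sets have intermediate regimes. For example, take the $\ell_\infty$ norm and the ellipsoid $\{x:\sum_i i^{2s}x_i^2\le1\}$ with $s>1/2$. Here $\psi(u)^2\asymp\sum_i\min\{i^{-2s},u^2\}$. For $T\ge T_0$ and $1\le\gamma^4T/L^2\le d^{2s+1}$, the error is therefore
\[
\gamma^2\Big(\frac{L^2}{\gamma^4T}\Big)^{2s/(2s+1)}
\]
up to constants depending on $s$.

\subsection{Oracle complexity for functions with structured optima}

\begin{theorem}
\label{thm:struct}
Under the conditions of Theorem~\ref{thm:convex}, every nonempty compact set $\mathbb K\subseteq\Sset$ satisfies
\[
\epsilon_T^*(\Fstr(\mathbb K),\Sset;b)\asymp\frac{L\,W(\mathbb K)}{\sqrt T}.
\]
\end{theorem}

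For the $k$-sparse vectors in $\Ball_\infty(0,r)$ and the $\ell_\infty$ norm, $W(\mathbb K)\asymp rk\sqrt{\log(ed/k)}$, which gives the sparse rate of ABRW. In general, knowing that a minimizer lies in $\mathbb K$ is worth no more than knowing that it lies in the convex hull of $\mathbb K$.

\subsection{Oracle complexity with only two moments}

ABRW observed that moments beyond the second do not improve the rates in their examples. On general sets they do.

\begin{theorem}
\label{thm:two}
Let the gradient norm be $\ell_p$ with $1<p<2$. There is a constant $c_p>0$ such that, for infinitely many $d$, some compact convex set $\Sset\subset\R^d$ satisfies
\begin{equation}
\label{eq:two}
\epsilon_T^*(\Fcv,\Sset;b)\ \ge\ d^{\,c_p}\,\frac{L\,W(\Sset)}{\sqrt T}
\end{equation}
in both of the following cases:
\begin{itemize}
\item[(a)] $b=2$, for every $T\ge d$;
\item[(b)] $b=\infty$, for some $T\ge d^{\,c_p}$.
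\end{itemize}
\end{theorem}

By part (a), the coefficient of $1/\sqrt T$ can drop by a power of $d$ as soon as $b$ exceeds two. By part (b), the threshold in Theorem~\ref{thm:convex} must grow polynomially with $d$, even for bounded gradients. We have not optimized its degree: for bounded gradients, our proof of Theorem~\ref{thm:convex} needs $T$ of order $d^{18}\log^4(2d)$.

\section{Proofs of results}
\label{sec:proofs}

Section~\ref{sec:framework} develops three tools for the upper bounds and one for the lower bounds. The remaining subsections prove the theorems in order.

\subsection{Framework and basic results}
\label{sec:framework}

For the upper bound in Theorem~\ref{thm:convex}, we work in the affine hull of $\Sset$ and project gradients accordingly. This changes neither $|\cdot|_\Sset$ nor $w_\Sset$, so we may assume that $\Sset$ has nonempty interior. We also rescale the losses so that $3LW(\Sset)=1$. By~\eqref{eq:width}, for all $x\in\Sset$,
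\begin{equation}
\label{eq:normal}
\big(\E|z(x,\xi)|_\Sset^b\big)^{1/b}\le1\qquad\text{and}\qquad f(x)-f(x^*)\le1 .
\end{equation}
Let $H:=\log(eT)$. Since $H\le(9/\nu)T^{\nu/8}$, the assumption $T\ge T_0$ implies
\begin{equation}
\label{eq:large}
C_1\,d^9H^2\le T^{\nu/2},
\end{equation}
where the universal constant $C_1$ can be made as large as needed.

\subsubsection{Online optimization with a covariance budget}

We first show that if the sum of the matrices $z_tz_t^\top$ is bounded by a matrix known in advance, then the regret is controlled by a Gaussian width. For a compact convex set $K$, define
\[
\Phi(\theta,A):=\E\,h_K(\theta+A^{1/2}G).
\]
Given $A_0\succ0$ and vectors $z_1,z_2,\ldots$, set
\begin{equation}
\label{eq:update}
\theta_t=-\sum_{s\le t}z_s,\qquad
A_t=A_0-\sum_{s\le t}z_sz_s^\top,\qquad
x_t=\nabla_\theta\Phi(\theta_{t-1},A_{t-1}).
\end{equation}
As long as $A_{t-1}\succ0$, the point $x_t$ is an average of maximizers of linear functions over $K$, and so lies in $K$. This rule is a form of follow the perturbed leader~\cite{KV,ALST}. Related potentials appear in work on random playouts~\cite{RSS}, the heat equation~\cite{KKW} and the Burkholder method~\cite{FRS}.

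\begin{lemma}
\label{lem:budget}
If $\sum_{t\le m}z_tz_t^\top\preceq A_0/2$, then for every $u\in K$,
\[
\sum_{t\le m}\ip{z_t}{x_t-u}\le w_K(A_0)+d\max_{t\le m}|z_t|_K .
\]
\end{lemma}

\begin{proof}
Fix $t\le m$, let $\varphi(s)=\Phi(\theta_{t-1}+sz_t,A_t)$, and let $\zeta$ be a standard normal variable. Since $A_{t-1}=A_t+z_tz_t^\top$, we have
\[
\Phi(\theta_{t-1},A_{t-1})=\E\varphi(\zeta),\qquad
\ip{z_t}{x_t}=\E\varphi'(\zeta),\qquad
\Phi(\theta_t,A_t)=\varphi(-1).
\]
Put $v=A_t^{-1/2}z_t$. Differentiating $h_K$ once and the Gaussian density twice gives
\[
\varphi'''(s)=\E\Big[\ip{z_t}{\nabla h_K(\theta_{t-1}+sz_t+A_t^{1/2}G)}\,\big(\ip vG^2-\|v\|_2^2\big)\Big].
\]
The first factor lies in an interval of length $|z_t|_K$. The second has mean zero and absolute mean at most $2\|v\|_2^2$. Hence $|\varphi'''|\le M_t:=|z_t|_K\,z_t^\top A_t^{-1}z_t$.

Now expand $\varphi(-1)-\E\varphi(\zeta)+\E\varphi'(\zeta)$ about zero. The terms in $\varphi(0)$, $\varphi'(0)$ and $\varphi''(0)$ cancel, and the remainders total at most $M_t(\frac16+\frac16\E|\zeta|^3+\frac12)\le M_t$. Thus
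\[
\ip{z_t}{x_t}\le\Phi(\theta_{t-1},A_{t-1})-\Phi(\theta_t,A_t)+M_t .
\]
We sum over $t$, using $\Phi(0,A_0)=w_K(A_0)$ and $\Phi(\theta_m,A_m)\ge\ip{\theta_m}u$. Finally, $A_t\succeq A_0/2$ implies
$\sum_t z_t^\top A_t^{-1}z_t\le2\operatorname{tr}(A_0^{-1}\sum_tz_tz_t^\top)\le d$.
\end{proof}

\subsubsection{Finding a flat region}

A convex body $K$ is \emph{isotropic} if its uniform distribution has mean zero and identity covariance. Any convex body can be made isotropic by an affine change of coordinates. Gradients then transform by the inverse transpose, which preserves the quantities $|z|_\Sset$ and $w_\Sset$. We use two facts about an isotropic body. First~\cite{KLS},
\begin{equation}
\label{eq:kls}
\Ball_2(0,1)\subseteq K\subseteq\Ball_2(0,d+1),
\end{equation}
so that $2\|z\|_2\le|z|_\Sset$ if $K\subseteq\Sset$. Second, for each Euclidean unit vector $v$, the halfspace $\{x:\ip vx>1/4\}$ contains at least a fraction $1/e-1/4>1/9$ of the volume of $K$. Indeed, a halfspace through the centroid contains a fraction at least $1/e$, and an isotropic log-concave density on the line is bounded by one~\cite{LV}.

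Define the test points $Y:=\{0,\pm e_1/8,\ldots,\pm e_d/8\}$. The next lemma uses a shallow cut variant of the center of gravity method~\cite{NY,BV}.

\begin{lemma}
\label{lem:local}
There is a number $\delta\le Cd^{3/2}H/\sqrt T$ and a procedure that makes at most $T/3$ queries and returns a convex body $K\subseteq\Sset$ with the following property. With probability at least $1-1/T$, in coordinates that make $K$ isotropic,
\begin{equation}
\label{eq:flat}
x^*\in K\qquad\text{and}\qquad\|f'(y)\|_2\le17\delta\quad\text{for all }y\in Y .
\end{equation}
\end{lemma}

\begin{proof}
Let $R=\lceil9dH\rceil$, $J=\lceil16H\rceil$, $m=\lfloor T/(3(2d+1)RJ)\rfloor$ and $\delta=6\sqrt{d/m}$. By~\eqref{eq:large}, we have $m\ge1$ and $1/T\le\delta\le Cd^{3/2}H/\sqrt T$.

We estimate a subgradient $f'(y)$ by the median device of~\cite{NY}. By John's theorem, $|\cdot|_\Sset$ is within a factor $\sqrt d$ of a Euclidean norm. The average of $m$ answers therefore has mean squared error at most $d/m$ in $|\cdot|_\Sset$, and is within $\delta/3$ of $f'(y)$ with probability at least $3/4$. Form $J$ such averages, and let $\widehat z(y)$ be the one that is the center of the smallest ball containing more than half of them. If more than half are within $\delta/3$ of $f'(y)$, then $|\widehat z(y)-f'(y)|_\Sset\le\delta$. By Hoeffding's inequality, this fails with probability at most $e^{-J/8}\le T^{-2}$.

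Starting from $K=\Sset$, repeat the following step at most $R$ times. Make $K$ isotropic, and compute $\widehat z(y)$ for every $y\in Y$. If all these estimates have Euclidean norm at most $16\delta$, stop. Otherwise choose $y$ with $\|\widehat z(y)\|_2>16\delta$, and replace $K$ by
\[
\{x\in K:\ip{\widehat z(y)}{x-y}\le2\delta\}.
\]
The cutting hyperplane is within distance $1/4$ of the origin. So the new set is a convex body with at most $8/9$ of the previous volume.

With probability at least $1-1/T$, all estimates have error at most $\delta$. In that case no point with $f(x)\le f(x^*)+\delta$ is ever removed, because
\[
\ip{\widehat z(y)}{x-y}\le f(x)-f(y)+\delta\le2\delta .
\]
By~\eqref{eq:normal}, the body $K$ then always contains $x^*+(\Sset-x^*)/T$. Comparing volumes, there are at most $d\log T/\log(9/8)\le R-1$ cuts. Hence the stopping condition is reached, and~\eqref{eq:flat} follows.
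\end{proof}

\subsubsection{Flat objectives have nearly constant noise}

Condition~\eqref{eq:flat} concerns only $2d+1$ points, and $f$ may be steep elsewhere in $K$. The next lemma shows that wherever the stochastic gradient differs much from its value at the centroid, a query incurs regret against the centroid. This is the only step that uses convexity of the individual losses. As in~\cite{CLY}, it exploits the nonnegativity of their Bregman divergences.

\begin{lemma}
\label{lem:rigid}
Suppose that $K$ is isotropic and satisfies~\eqref{eq:flat}. Then for every $x\in K$,
\[
\E\|z(x,\xi)-z(0,\xi)\|_2\le8\sqrt d\,\ip{f'(x)}x+Cd^{3/2}\delta .
\]
\end{lemma}

\begin{proof}
Let $\Delta=z(x,\xi)-z(0,\xi)$ and $D(y)=F(y,\xi)-F(0,\xi)-\ip{z(0,\xi)}y$. Applying~\eqref{eq:oracle} at $0$ gives $D\ge0$, and applying it at $x$ gives
\[
D(y)\ge D(x)+\ip\Delta{y-x}\ge\ip\Delta{y-x}.
\]
The choice $y=0$ shows that $\ip\Delta x\ge0$. The choices $y=\pm e_i/8$ show that
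$|\Delta_i|/8\le\ip\Delta x+D(e_i/8)+D(-e_i/8)$. Consequently,
\[
\|\Delta\|_2\le8\sqrt d\,\ip\Delta x+8\sum_{y\in Y}D(y).
\]
For $y\in Y$, we have $\E D(y)\le\ip{f'(y)-f'(0)}y\le34\delta/8$. By~\eqref{eq:kls}, we also have $\E\ip\Delta x\le\ip{f'(x)}x+17(d+1)\delta$. Taking expectations proves the claim.
\end{proof}

\subsubsection{Lower bounds from unobserved signs}

The lower bounds use a standard idea from learning theory: a sample reveals only a few of a large number of random signs. Here we drop the normalization~\eqref{eq:normal}. Let $\Omega$ be a convex function on $\Sset$ with subgradients of norm at most $L/2$, and put
\[
V(\theta):=\max_{x\in\Sset}\{\ip\theta x-\Omega(x)\}.
\]

\begin{lemma}
\label{lem:signs}
Let $K\subseteq\Sset$ be compact and convex with $0\in K$. Let $T\ge Cd^4$, $N=2^{12}T$ and $\alpha=LW(K)/\sqrt N$. There are random vectors $\theta,\theta'$ of norm at most $L/2$ such that
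\begin{equation}
\label{eq:signs}
\E h_K(\theta)\ge\alpha/4\qquad\text{and}\qquad\E h_K(\theta')^2\le(\alpha/32)^2,
\end{equation}
and oracles in $\mathbb O_\infty(L)$ with objectives $\Omega(x)-\ip\theta x$ on which every method has average error at least $\E V(\theta)-\E V(\theta')$.
\end{lemma}

\begin{proof}
Take the maximizing matrix~\eqref{eq:cara} for $K$. Form a list $u_1,\ldots,u_N$ with $n_j=\lceil\mu_jN/2\rceil$ copies of each $v_j$, padded with zeros. For independent uniform signs $\sigma_i$, consider the losses
\[
F(x,i)=\Omega(x)-\frac L2\sigma_i\ip{u_i}x,\qquad i\text{ uniform on }\{1,\ldots,N\}.
\]
The objective has the stated form, with $\theta=\frac L{2N}\sum_i\sigma_iu_i$. Reveal to the method all $T$ sampled indices and their signs, and let $I$ be the set of these indices. The conditional mean of $\theta$ is then $\theta'=\frac L{2N}\sum_{i\in I}\sigma_iu_i$. Thus $\E f(\widehat x)\ge-\E V(\theta')$, whereas $\min f=-V(\theta)$.

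It remains to prove~\eqref{eq:signs}. Since $0\in K$, we have $|h_K(a)-h_K(a')|\le|a-a'|_K$. By the mean central limit theorem~\cite{Gold}, a sum of $n_j$ signs can be coupled with a centered normal variable of variance $n_j$ so that their expected distance is at most one. Using these couplings independently for each $j$, together with~\eqref{eq:width}, we get
\[
\E h_K\Big(\sum_i\sigma_iu_i\Big)\ge\big(\sqrt{N/2}-6d^2\big)W(K)\ge\tfrac12\sqrt N\,W(K).
\]
This is the first bound. For the second, condition on $I$. Comparing signs with Gaussians by Jensen's inequality, and using~\eqref{eq:width}, gives $0\le\E h_K(\theta')\le\sqrt{\pi/8}\,\alpha\sqrt{T/N}$. Changing one sign changes $h_K(\theta')$ by at most $3LW(K)/N$, so the Efron--Stein inequality bounds its variance by $\frac94\alpha^2T/N$. Hence $\E h_K(\theta')^2\le4\alpha^2T/N=(\alpha/32)^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:convex}}

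\paragraph{Lower bound:}
Translate $\Sset$ to contain the origin, and apply Lemma~\ref{lem:signs} with $K=\Sset$ and $\Omega=0$. Since $V=h_\Sset$, the error is at least $\alpha/4-\alpha/32\ge cLW(\Sset)/\sqrt T$.

\paragraph{Upper bound:}
Let $n=\lfloor T/3\rfloor$ and $\rho=n/d^3$. The method has three phases.

\begin{center}
\framebox[0.95\textwidth]{\parbox{0.9\textwidth}{
\begin{enumerate}
\item[(a)] Compute the body $K$ of Lemma~\ref{lem:local}, and use its isotropic coordinates.
\item[(b)] Query the origin $n$ times, obtaining subgradients $a_1',\ldots,a_n'$. Set $P=\sum_ta_t'a_t'^\top$ and $A_0=4(P+\rho I)$.
\item[(c)] Query the points~\eqref{eq:update}, with $z_t=z(x_t,\xi_t)$. Stop at the first time $\tau$ such that $\tau=n$ or $\sum_{t\le\tau}z_tz_t^\top\not\preceq A_0/2$. Return $\widehat x=\frac1n\sum_{t\le\tau}x_t$.
\end{enumerate}}}
\end{center}

Note that $\widehat x\in K$, since the remaining weight $1-\tau/n$ is placed on the origin. By~\eqref{eq:normal}, failure of phase (a) contributes at most $1/T$ to the expected error. From now on we condition on an outcome of this phase that satisfies~\eqref{eq:flat}.

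\medskip
\noindent\emph{Step 1: The regret up to time $\tau$.}
By~\eqref{eq:width} and~\eqref{eq:kls},
\[
\E w_K(A_0)\le2LW(\Sset)\sqrt n+2(d+1)\sqrt{\rho d}\le5\sqrt n .
\]
Apply Lemma~\ref{lem:budget} to the first $\tau-1$ rounds, and bound the regret of the last round by $|z_\tau|_\Sset$. This gives, for every $u\in K$,
\[
\sum_{t\le\tau}\ip{z_t}{x_t-u}\le w_K(A_0)+(d+1)\max_{t\le\tau}|z_t|_\Sset .
\]
The event $\{t\le\tau\}$ and the query $x_t$ are determined before $\xi_t$ is drawn. Therefore~\eqref{eq:normal} gives $\E\max_{t\le\tau}|z_t|_\Sset\le n^{1/b}=n^{1/2-\nu/2}$, and $z_t$ may be replaced by $f'(x_t)$ in the expectation of the left side. Using~\eqref{eq:large}, we conclude that
\begin{equation}
\label{eq:regret}
\E\sum_{t\le\tau}\ip{f'(x_t)}{x_t-u}\le6\sqrt n\qquad\text{for each fixed }u\in K.
\end{equation}
By~\eqref{eq:kls} and~\eqref{eq:flat}, we have $f(0)-f(x^*)\le17(d+1)\delta$. Convexity and the choice $u=x^*$ now yield
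\begin{equation}
\label{eq:error}
\E f(\widehat x)-f(x^*)\le\frac6{\sqrt n}+17(d+1)\,\delta\;\P[\tau<n].
\end{equation}

\medskip
\noindent\emph{Step 2: The noise barely changes.}
For the analysis, draw $\xi_t$ for all $t\le n$, and let $a_t=z(0,\xi_t)$. These unobserved vectors are independent copies of the vectors from phase (b). For $t\le\tau$, let $\Delta_t=z_t-a_t$. Put $\lambda=d^3H/\sqrt T$, which is at most one by~\eqref{eq:large}. Lemma~\ref{lem:rigid} and the bound~\eqref{eq:regret} with $u=0$ give
\[
\E\sum_{t\le\tau}\|\Delta_t\|_2\le48\sqrt{dn}+Cd^{3/2}\delta n\le Cn\lambda .
\]
Also $\|\Delta_t\|_2\le(|z_t|_\Sset+|a_t|_\Sset)/2$, so for finite $b$ we have $\E\sum_{t\le\tau}\|\Delta_t\|_2^b\le n$. H\"older's inequality interpolates between these bounds:
\begin{equation}
\label{eq:interp}
\E\sum_{t\le\tau}\|\Delta_t\|_2^2\le n\,(C\lambda)^{(b-2)/(b-1)}\le Cn\lambda^\nu .
\end{equation}
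For $b=\infty$, the final bound follows directly from $\|\Delta_t\|_2\le1$.

\medskip
\noindent\emph{Step 3: The budget is rarely exhausted.}
Let $Q=\sum_{t\le n}a_ta_t^\top$ and $b'=\min\{b,4\}$. The matrix $Q-P$ is a sum of independent terms with symmetric distributions. Inserting random signs and averaging over them, we obtain for the Frobenius norm
\[
\E\|Q-P\|_F\le2\,\E\Big(\sum_{t\le n}\|a_t\|_2^4\Big)^{1/2}
\le2\,\E\Big(\sum_{t\le n}\|a_t\|_2^{b'}\Big)^{2/b'}
\le2n^{2/b'}\le2n^{1-\nu/2}.
\]
Together with~\eqref{eq:interp}, this shows that $X:=\|Q-P\|_F+\sum_{t\le\tau}\|\Delta_t\|_2^2$ has mean at most $Cn\lambda^\nu$. On the other hand,
\[
\sum_{t\le\tau}z_tz_t^\top\preceq2Q+2\sum_{t\le\tau}\Delta_t\Delta_t^\top\preceq2(P+XI).
\]
Since $A_0/2=2(P+\rho I)$, the event $\tau<n$ forces $X>\rho$. Markov's inequality gives
\[
\P[\tau<n]\le Cd^3\lambda^\nu\le Cd^6H\,T^{-\nu/2}.
\]
The second term of~\eqref{eq:error} is thus at most $Cd^{17/2}H^2T^{-\nu/2}/\sqrt T$, which is at most $C/\sqrt T$ by~\eqref{eq:large}. Undoing the normalization $3LW(\Sset)=1$ completes the proof.

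\subsection{Proof of Theorem~\ref{thm:strong}}

\paragraph{Lower bound:}
Let $N=2^{12}T$, $r=r_{64N}$ and $\beta=L\psi(r)/\sqrt N$, so that $\gamma^2r^2=\beta/8$. Choose a point of $\Sset$, which we take as the origin, such that $K=\Sset\cap\Ball_2(0,r)$ has $W(K)\ge\psi(r)/2$. Apply Lemma~\ref{lem:signs} with $\Omega(x)=\frac{\gamma^2}2\|x\|_2^2$. The objectives belong to $\Fscv(\gamma)$, and $\beta/2\le\alpha\le\beta$. Restricting the maximum to $K$ gives
\[
\E V(\theta)\ge\alpha/4-\gamma^2r^2/2\ge\beta/16 .
\]
If $x\in\Sset$ has $\|x\|_2=sr$ with $s\ge1$, then $x/s\in K$, and so
\[
\ip{\theta'}x-\Omega(x)\le s\,h_K(\theta')-\frac{s^2\gamma^2r^2}2\le\frac{h_K(\theta')^2}{2\gamma^2r^2}.
\]
For $x\in K$, the left side is at most $h_K(\theta')$. Hence $\E V(\theta')\le\beta/32+\beta/256$, and the error is at least $7\beta/256\ge\gamma^2r^2/5$. Finally, since $\psi(u)/u$ is nonincreasing, equation~\eqref{eq:critical} implies $r_{\kappa T}\ge r_T/\sqrt\kappa$ for all $\kappa\ge1$. Thus $r^2\ge2^{-18}r_T^2$.

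\paragraph{Upper bound:}
We restart the method on shrinking balls, a usual device under strong convexity (e.g.,~\cite{HK}). To control the event that a ball misses $x^*$, we need a higher moment of the error. The following lemma is proved in Appendix~\ref{app:boost}.

\begin{lemma}
\label{lem:boost}
Let $K\subseteq\Sset$ be compact and convex, and suppose that~\eqref{eq:large} holds with $\lfloor n/13\rfloor$ in place of $T$. With $n$ queries one can find $\widehat x\in K$ such that
\[
\Big(\E\big[f(\widehat x)-\min_Kf\big]^3\Big)^{1/3}\le CLW(K)/\sqrt n .
\]
\end{lemma}

Write $r=r_T$, let $D$ be the Euclidean diameter of $\Sset$, and let $m\ge1$ be the least integer with $2^mr\ge D$. If $D>r$, then for $x,y\in\Sset$ at distance $D$,
\[
\gamma^2D^2\le\ip{f'(x)-f'(y)}{x-y}\le6L\psi(D)\le6L\psi(r)\frac Dr=6\sqrt T\,\gamma^2rD .
\]
Thus $m\le C\log(eT)$. Start from any $\widehat x_{m+1}\in\Sset$. For $i=m,\ldots,1$, obtain $\widehat x_i$ by applying Lemma~\ref{lem:boost} to
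\[
K_i=\Sset\cap\Ball_2(\widehat x_{i+1},2^ir)\qquad\text{with}\qquad n_i=\lfloor T/(2i^2)\rfloor
\]
queries, and return $\widehat x_1$. The total number of queries is at most $T$. Since $n_i\ge c\sqrt T$, the lemma applies when $C_0$ is large enough. The errors $E_i=f(\widehat x_i)-\min_{K_i}f$ satisfy
\begin{equation}
\label{eq:third}
(\E E_i^3)^{1/3}\le Ci\,L\psi(2^ir)/\sqrt T\le Ci\,2^i\gamma^2r^2 .
\end{equation}

Let $J$ be the least index with $x^*\in K_J$; it exists because $K_m=\Sset$. Since $\widehat x_{i+1}\in K_i$, we have $f(\widehat x_i)\le f(\widehat x_{i+1})+E_i$, and therefore $f(\widehat x_1)-f(x^*)\le\sum_{i\le J}E_i$. If $J=j\ge2$, then $\|\widehat x_j-x^*\|_2>2^{j-1}r$, so strong convexity gives $E_j>4^j\gamma^2r^2/8$. By~\eqref{eq:third} and Markov's inequality, $\P[J=j]\le(Cj2^{-j})^3$, and this also holds trivially for $j=1$. H\"older's inequality now yields
\[
\E f(\widehat x_1)-f(x^*)\le\sum_{j=1}^m\P[J=j]^{2/3}\sum_{i\le j}(\E E_i^3)^{1/3}
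\le C\gamma^2r^2\sum_{j\ge1}j^32^{-j}\le C\gamma^2r^2 .
\]

\subsection{Proof of Theorem~\ref{thm:struct}}

Let $K$ be the convex hull of $\mathbb K$, and translate so that $0\in K$. The upper bound follows by running the method of Theorem~\ref{thm:convex} on $K$. For the lower bound, apply Lemma~\ref{lem:signs} with $\Omega(x)=\frac L2\min_{y\in K}\|x-y\|_*$. When $\|\theta\|\le L/2$, moving $x$ to a nearest point of $K$ does not increase $\Omega(x)-\ip\theta x$. Hence $V(\theta)=h_K(\theta)$, and the objective has a minimizer in $\mathbb K$. The error is at least $\alpha/4-\alpha/32$, as required.

\subsection{Proof of Theorem~\ref{thm:two}}

We construct a set of small width on which even exact optimization needs many queries, and then make informative answers rare. The construction combines three classical ingredients: binary trees, which separate martingale type from Rademacher type~\cite{Pisier}; polynomial designs~\cite{NW}; and the staggered maxima of~\cite{NY}.

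Let $q>2$ be conjugate to $p$, let $n$ be large, and choose a prime $k$ with $n^{4q+5}\le k\le4n^{4q+5}$. Set $d=k^2$, and index the coordinates by $\mathbb F_k^2$. To the internal nodes $v$ of the binary tree of depth $n$, assign distinct polynomials over $\mathbb F_k$ of degree less than $n$, and let $A_v$ be their graphs. Then $|A_v|=k$, and $|A_u\cap A_v|<n$ for $u\ne v$.

A leaf $\omega\in\{-1,1\}^n$ has ancestors $v_t=(\omega_1,\ldots,\omega_{t-1})$ for $t=1,\ldots,n$. Define $s_\omega(v_t)=\omega_t$, and $s_\omega(v)=0$ at all other nodes. Put
\[
x_\omega=k^{-1/q}\sum_vs_\omega(v)\mathbf 1_{A_v},\qquad
\Sset=\operatorname{conv}\{x_\omega\},\qquad
g_v=k^{-1/p}\mathbf 1_{A_v}.
\]
Then $\|g_v\|_p=1$ and
\begin{equation}
\label{eq:pair}
|\ip{g_v}{x_\omega}-s_\omega(v)|\le n^2/k .
\end{equation}
The following estimate is proved in Appendix~\ref{app:tree}.

\begin{lemma}
\label{lem:tree}
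For the $\ell_p$ norm, $W(\Sset)\le Cn^{1/q}$.
\end{lemma}

\paragraph{Exact queries:}
Let $\eta=1/(4n)$, and for a uniformly random leaf $\omega$ consider
\[
f_\omega(x)=\max_{t\le n}\big\{-\omega_t\ip{g_{v_t}}x-t\eta\big\}.
\]
An exact query returns the value and the gradient of the first maximizing term. Let $\ell=\lceil\log_2(64n^2)\rceil$ and $M=\lfloor n/\ell\rfloor-1$. We claim that any method with $M$ exact queries has expected error at least $1/8$.

Represent each $x\in\Sset$ as a mixture of the points $x_{\omega'}$, and let $\lambda_x(v)$ be the weight of the leaves below $v$. By~\eqref{eq:pair}, we have $|\ip{g_v}x|\le\lambda_x(v)+n^2/k$. Regard the output as query number $M+1$, and run the method against a truncated oracle whose $j$th answer uses only the first $j\ell$ terms of the maximum.

The $j$th query $x$ then depends on $\omega$ only through its first $(j-1)\ell$ signs. Given these, $v_{j\ell}$ is uniform among $2^{\ell-1}$ nodes with disjoint subtrees. Hence $\P[\lambda_x(v_{j\ell})>\eta/4]\le16n\,2^{1-\ell}\le1/(2n)$. With probability at least $1/2$, none of these $M+1$ events occurs. In that case, the $j$th query satisfies $|\ip{g_{v_t}}x|<\eta/2$ for all $t\ge j\ell$, so term $j\ell$ strictly exceeds all later terms. The truncated and true oracles therefore agree, and the output has value at least $-\eta/2-n\eta\ge-1/2$. Since $f_\omega(x_\omega)\le-1+n^2/k\le-3/4$, the claim follows.

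\paragraph{Rare answers:}
For $T\ge M$, let $\xi$ be a Bernoulli variable with mean $\pi_0=M/(4T)$, and set
\[
F(x,\xi)=L\,\pi_0^{-1/b}\,\xi\,f_\omega(x).
\]
This oracle belongs to $\mathbb O_b(L)$, and its objective is $L\pi_0^{1-1/b}f_\omega$. With probability at least $3/4$, independently of $\omega$, at most $M$ of $\xi_1,\ldots,\xi_T$ are nonzero. Conditionally on such a sequence, the method makes at most $M$ exact queries. Therefore
\[
\epsilon_T^*(\Fcv,\Sset;b)\ge cL\,(M/T)^{1-1/b}.
\]
For $b=2$ and every $T\ge M$, and also for $b=\infty$ and $T=M$, the right side equals $cL\sqrt{M/T}$. By Lemma~\ref{lem:tree}, this exceeds $LW(\Sset)/\sqrt T$ by a factor of at least $c\,n^{1/2-1/q}/\sqrt{\log n}$. Since $M\le d\le16n^{8q+10}$, both parts hold for all large $n$ with any fixed positive $c_p<(1/2-1/q)/(8q+10)$.

\section{Discussion}

We have shown that, for convex losses with more than two moments and polynomially many queries, the oracle complexity of stochastic convex optimization equals its statistical complexity on every convex set and in every norm. It is given by a Gaussian width, localized in the strongly convex case. The proof rests on the fact that a convex loss cannot vary its noise with the query unless the objective acquires curvature, and curvature can be used to shrink the search region.

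Several questions remain. We do not know the smallest degree of the threshold $T_0$, or the complexity below it. For oracles with exactly two moments, Theorem~\ref{thm:two} rules out the formula of Theorem~\ref{thm:convex}, but we have not found its replacement. We also do not know whether Theorem~\ref{thm:convex} extends to bounded unbiased oracles whose sampled losses are not convex. Finally, we have counted only oracle calls. The method needs centroids, covariances and Gaussian averages, all of which can be approximated by sampling, but we have not analyzed its running time.

\appendix

\section{Proof of Lemma~\ref{lem:boost}}
\label{app:boost}

Divide the queries into thirteen blocks of size $\lfloor n/13\rfloor$, and put $\varepsilon=LW(K)/\sqrt n$. Use four blocks for independent runs of the method of Theorem~\ref{thm:convex} on $K$, with outputs $y_1,\ldots,y_4$. By Markov's inequality and independence,
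\[
\P\big[\min_jf(y_j)-\min_Kf>s\varepsilon\big]\le Cs^{-4}\qquad\text{for all }s>0 .
\]
Condition on these outputs, and let $U$ be uniform on $[0,1]$. The variable
\[
\ip{z(y_1+U(y_j-y_1),\xi)}{y_j-y_1}
\]
has mean $f(y_j)-f(y_1)$, and second moment at most $9L^2W(K)^2$ by~\eqref{eq:width}. For each $j=2,3,4$, average this variable over each of three blocks, and take the median of the three averages. The median errs by more than $s\varepsilon$ only if two of the averages do. By Chebyshev's inequality, this has probability at most $Cs^{-4}$.

Assign the estimate zero to $j=1$, and return the candidate with the smallest estimate. Its value exceeds $\min_jf(y_j)$ by at most twice the largest estimation error. Hence $\P[f(\widehat x)-\min_Kf>s\varepsilon]\le Cs^{-4}$, and integrating this tail proves the lemma.

\section{Proof of Lemma~\ref{lem:tree}}
\label{app:tree}

For $z\in\R^d$, define a vector $Uz$ indexed by the nodes through $(Uz)_v=k^{-1/q}\ip z{\mathbf 1_{A_v}}$. Then $\ip z{x_\omega}=\ip{Uz}{s_\omega}$.

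\paragraph{Decomposing a gradient:}
Let $\|z\|_p\le1$, and consider any $m=n^4$ nodes. Deleting at most $mn$ points from each of their sets $A_v$ leaves disjoint sets $A_v'$. By H\"older's inequality,
\[
|(Uz)_v|\le\|z\mathbf 1_{A_v'}\|_p+(mn/k)^{1/q}.
\]
So these $m$ entries of $Uz$ have $\ell_p$ norm at most $1+m(mn/k)^{1/q}\le2$. Apply this to the $m$ largest entries in absolute value. Write $Uz=a+a'+a''$, where $a$ contains those among them of magnitude at least $n^{-1/p}$, the vector $a'$ contains the others among them, and $a''$ contains the remaining entries. Then
\[
\|a\|_1\le4n^{1/q},\qquad\|a'\|_2\le2n^{1/2-1/p},\qquad\|a''\|_\infty\le2m^{-1/p}\le2n^{-2}.
\]

\paragraph{Bounding the three widths:}
By~\eqref{eq:cara}, we have $W(\Sset)=\E\max_\omega\sum_j\sqrt{\mu_j}\,G_j\ip{Uz_j}{s_\omega}$ for some probability vector $\mu$ and vectors with $\|z_j\|_p\le1$. Decompose each $Uz_j$ as above, and bound the three resulting maxima separately.

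Since $\|s_\omega\|_2=\sqrt n$, the Cauchy--Schwarz inequality bounds the contribution of the vectors $a_j'$ by $2n^{1-1/p}=2n^{1/q}$. The vectors $a_j''$ give a maximum of $2^n$ centered Gaussian variables with standard deviation at most $2/n$, and so contribute at most $C/\sqrt n$.

For the vectors $a_j$, the inequality $aa^\top\preceq\|a\|_1\operatorname{diag}(|a|)$ gives $\sum_j\mu_ja_ja_j^\top\preceq16n^{2/q}\operatorname{diag}(\chi)$ for some probability vector $\chi$ on the nodes. Their contribution is thus at most
\begin{equation}
\label{eq:vc}
4n^{1/q}\ \E\max_\omega\sum_v\sqrt{\chi_v}\,G_vs_\omega(v).
\end{equation}
The family of sets $\{v:s_\omega(v)=1\}$ has VC dimension at most one. Indeed, two incomparable nodes never belong to the same set, and if $u$ is a proper ancestor of $v$, then the presence of $v$ determines whether $u$ is present. The same holds for the sets $\{v:s_\omega(v)=-1\}$. A class of VC dimension one has $L_2(\chi)$ covering numbers at most $(C/\epsilon)^C$ at each scale $\epsilon\le1$, uniformly in $\chi$~\cite{Dudley}. Dudley's entropy integral therefore bounds the expectation in~\eqref{eq:vc} by a universal constant, which completes the proof.

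\end{document}
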